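\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\op}{op}
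\DeclareMathOperator{\Top}{top}

\title{Sparse Tensor PCA with Overlapping Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of $k$-sparse unit vectors $x_1,\dots,x_r\in\R^n$ from $\pmb Y=\pmb W+\sum_q\lambda_qx_q^{\otimes p}$, where $p\ge3$ and $\pmb W$ is a standard Gaussian tensor. For $1\le t\le k$, Choo and d'Orsi solve this problem in time $\cO(rpn^{p+t})$ at signal strength $\sqrt{t(2A^2k/t)^p\ln n}$. They need the spikes to be flat up to a factor $A$, to have disjoint supports, and to have comparable strengths. They ask whether a threshold independent of $r$ is possible for spikes that are only orthogonal.

We remove all three assumptions and lower the threshold. For any number of orthogonal or nearly orthogonal $k$-sparse spikes, our algorithm runs in time $n^{p+t+\cO(1)}\ln(2+\max_q|\lambda_q|)$ and recovers every spike with
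\[
|\lambda_q|\gtrsim p^{3/2}\sqrt{t\,(k/t)^p\ln(1+nt/k^2)},
\]
whatever the strengths of the others. For orthogonal spikes the error is $\cO(\sqrt{k\ln(en/k)}/|\lambda_q|)$, as for exhaustive search with a single spike. The method also extends to incoherent families with more spikes than dimensions.

For fixed $p$ and in the sparse regime, the threshold agrees with the known low-degree bound for one spike, including its logarithmic factor, under an explicit correspondence between $t$ and the degree.
\end{abstract}

\section{Introduction}

In the sparse spiked tensor model one observes
\begin{equation}\label{eq:model}\tag{SSTM}
\pmb Y=\pmb W+\sum_{q=1}^r\lambda_qx_q^{\otimes p}\in\otimes^p\R^n .
\end{equation}
The entries of $\pmb W$ are independent $N(0,1)$ variables, the strengths $\lambda_q$ are real, and the spikes $x_q$ are unit vectors with at most $k$ non-zero entries. The task is to estimate the spikes. Unless stated otherwise, $3\le p\le n$.

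The trade-off between signal strength and running time is fairly well understood for one flat spike. Several spikes behave much like one if their supports are disjoint, since the signal is then block diagonal. When supports overlap, the spikes may cancel in individual entries, and a small error in the estimate of a strong spike may hide a weak one. We show that, for nearly orthogonal spikes, neither effect raises the signal strength needed for recovery.

\subsection{Related work}

\subsubsection{Sparse PCA}
For $p=2$ and one spike, diagonal thresholding \cite{JL09} works at strength $k\sqrt{\ln n}$. Covariance thresholding and the basic semidefinite program work at $k\sqrt{\ln(2+n/k^2)}$ \cite{DM16,dKNS20}. Limited brute force works at $k\sqrt{(\ln n)/t}$ in time $n^{\cO(t)}$ \cite{DKWB19}; see also \cite{HSV20}. Novikov \cite{Nov23} combined the two gains, building on an idea of \cite{AKS98}. For $k\gtrsim t\ln n$ he reaches $k\sqrt{\ln(2+nt/k^2)/t}$ in time $n^{\cO(t)}$.

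\subsubsection{Tensor PCA and tensor decomposition}
Without sparsity, known polynomial-time algorithms need strength of order $n^{p/4}$ \cite{RM14,HSS15}. Trade-offs with the running time appear in \cite{WEM19,Li25,KX26}. For noisy orthogonal tensors, deflation is analyzed in \cite{AGHKT14,MHG17}, and dimension-free perturbation bounds are proved in \cite{AY20}. The algorithms of \cite{MSS16,SS17} tolerate errors whose matrix flattenings have small operator norm. These decomposition results measure the noise in norms that are at least of order $\sqrt n$ for $\pmb W$, so they do not benefit from sparsity.

\subsubsection{Sparse tensors}
Luo and Zhang \cite{LZ22} recover one approximately flat spike in polynomial time at strength $\sqrt{pk^p\ln n}$. Local search nearly attains this for fixed $p$ and $k\lesssim\sqrt n$ \cite{LSTZ25}. Fu and Sohn \cite{FS26} study low-degree estimation of one spike with $k\gg\sqrt n$. The truncated power method of Sun, Lu, Liu and Cheng \cite{SLLC17} allows overlapping incoherent spikes, but its analysis assumes $r=o(k^{3/2})$ and depends on the ratio of the strengths.

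The closest work is by Choo and d'Orsi \cite{CO21}. Call a unit vector \emph{$(k,A)$-sparse} if it has exactly $k$ non-zero entries, with magnitudes in $[1/(A\sqrt k),A/\sqrt k]$. For such spikes with disjoint supports, they recover the supports in time $\cO(rpn^{p+t})$ provided that, for some $0<\eps\le1/2$,
\begin{equation}\label{eq:old}
\lambda_{\min}\gtrsim\frac1\eps\sqrt{t\Big(\frac{2A^2k}{t}\Big)^p\ln n}
\qquad\text{and}\qquad
\lambda_{\min}\gtrsim A^{2p}(2\eps)^{p-1}\lambda_{\max}.
\end{equation}
While comparing this result with sparse PCA, they ask whether its independence of $r$ can be retained for orthogonal spikes. We answer this positively for every $p\ge3$.

\subsection{Results}

For an integer $1\le t\le k$, put
\[
\Lambda_t=\sqrt{t\Big(\frac kt\Big)^p\ln\Big(1+\frac{nt}{k^2}\Big)} .
\]
The running times in this subsection omit a factor $\ln(2+\max_q|\lambda_q|)$. The three theorems below are special cases of Theorem~\ref{thm:main}.

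\subsubsection{Single spike setting}

\begin{theorem}[One spike, informal]\label{thm:one}
Let $r=1$ and $\lambda\gtrsim p^{3/2}\Lambda_t$. In time $n^{p+t+\cO(1)}$ and with probability $0.99$, one can recover an arbitrary $k$-sparse spike, up to sign, with Euclidean error $\cO(\sqrt{k\ln(en/k)}/\lambda)$.
\end{theorem}

Compared with \eqref{eq:old}, flatness is not needed, $(2A^2)^{p/2}$ becomes $p^{3/2}$, and $\ln n$ becomes $\ln(1+nt/k^2)$. For example, if $p$ is fixed and $k=\sqrt n/\ln n$, the polynomial-time threshold drops from $k^{p/2}\sqrt{\ln n}$ to $k^{p/2}\sqrt{\ln\ln n}$. For one spike, fixed $p$ and $k\gtrsim t\ln n$, a logarithm of this form can also be derived by applying \cite{Nov23} to matrix slices of $\pmb Y$. Our main result is that the same threshold holds for each of arbitrarily many spikes.

\subsubsection{Multiple spikes}

\begin{theorem}[Overlapping spikes, informal]\label{thm:many}
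Let $x_1,\dots,x_r$ be orthonormal and $k$-sparse, with arbitrary real strengths. There is an algorithm, running in time $n^{p+t+\cO(1)}$, whose outputs are with probability $0.99$ estimates of distinct spikes. Every spike with $|\lambda_q|\gtrsim p^{3/2}\Lambda_t$ is among them, and each estimate satisfies
\[
\min_\pm\|\hat x_q\pm x_q\|\lesssim\frac{\sqrt{k\ln(en/k)}}{|\lambda_q|}.
\]
\end{theorem}

The algorithm is given neither $r$ nor the strengths. The spikes other than $x_q$ may be much stronger than $x_q$, or too weak to be found. Orthogonality can be relaxed to $\|\sum_qx_qx_q^\top\|\le1+\mu$, with $\mu$ below an absolute constant. This adds $\cO(\mu p^{3/2}\Lambda_t/|\lambda_q|)$ to the error.

In the setting of \cite{CO21} we also recover the supports exactly, under a weaker requirement than the first inequality of \eqref{eq:old} and without the second (Corollary~\ref{cor:support}).

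\subsubsection{More spikes than dimensions}

\begin{theorem}[Incoherent spikes, informal]\label{thm:over}
Fix $p$, and let $h=\lfloor p/3\rfloor$ and $t\le k^{2/3}$. Suppose that $\max_q\sum_{i\ne q}|\ip{x_i,x_q}|^h$ is below an absolute constant. Then every spike with $|\lambda_q|\ge C_p\Lambda_t$ can be recovered, up to sign and error $0.02$, in time $n^{t+\cO(p)}$ with probability $0.99$.
\end{theorem}

For instance, polynomially many random flat spikes with $k=\sqrt n$ have pairwise inner products $\cO(\ln n/\sqrt n)$ with high probability. The theorem then allows $n^{h/2}/\mathrm{polylog}(n)$ spikes, which exceeds $n$ for $p\ge9$.

\subsubsection{Comparison with the low-degree lower bound}
Fix $p$. Let $1\le D\le 2n/p$ and $k^2\le npD$, and put $L=1+|\ln(npD/ek^2)|$. By \cite[Theorem 3]{CO21}, polynomials of degree $D$ fail to detect a single spike of strength $c_p\sqrt D\,(kL/pD)^{p/2}$. Suppose that $t=\lceil pD/L\rceil$ is at most $k$. Then $\ln(1+nt/k^2)\le2L$, and so
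\[
\Lambda_t\le\sqrt{2pD}\,\Big(\frac{kL}{pD}\Big)^{p/2}.
\]
The two expressions agree up to a constant. The same substitution in \eqref{eq:old} leaves a factor $\sqrt{(\ln n)/L}$. Degree is only a heuristic proxy for time, so this agreement does not prove that our running time is optimal.

\paragraph{Remark}
Our running time exceeds that of \cite{CO21} by a factor $n^{\cO(1)}\ln(2+\max_q|\lambda_q|)$, and our absolute constants are large. For $k\gg\sqrt{nt}$, methods that ignore sparsity give better single-spike thresholds. Theorem~\ref{thm:many} is false for $p=2$, because all orthonormal bases with equal strengths give the same signal $\lambda I$. For matrices we prove only a subspace guarantee (Proposition~\ref{prop:matrix}).

\subsection{Notation and outline of paper}

\paragraph{Notation}
The observation and freshly sampled random variables are in boldface. The symbols $\lesssim$, $\gtrsim$, $\cO$ and $\Omega$ hide absolute constants. Let $\cS_k$ be the set of unit vectors with at most $k$ non-zero entries. For a tensor $R$ of order $d\ge1$, write $R(u_1,\dots,u_d)=\ip{R,u_1\otimes\dots\otimes u_d}$; a dot in place of an argument leaves that mode free. Put
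\[
\|R\|_{[k]}=\max_{u_1,\dots,u_d\in\cS_k}|R(u_1,\dots,u_d)| ,
\]
and let $\|R\|$ be the same maximum over all unit vectors. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For $R$ of order three, $\|R\|_\flat\ge\|R\|$ is the largest operator norm of its three $n\times n^2$ flattenings. The vector $\Top_k(v)$ keeps the $k$ entries of $v$ of largest magnitude, and $v_I$ keeps the entries in $I$. Finally, $\dist(a,b)=\min_\pm\|a\pm b\|$.

\paragraph{Outline}
Section~\ref{sec:ideas} explains the ideas, and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:main} reduces the main theorem to a decomposition theorem of order three, which is proved in Section~\ref{sec:core}. The lemmas stated in these two sections are proved in Appendix~\ref{sec:deferred}.

\section{Recovering overlapping spikes via limited brute force tests}\label{sec:ideas}

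The algorithm of \cite{CO21} maximizes $\ip{\pmb Y,u^{\otimes p}}$ over $t$-sparse flat vectors, and then reads a support from the contraction of the data with $u^{\otimes(p-1)}$. With overlaps this can fail even without noise. Let $p=3$ and $t=1$, and take as spikes the $k$ normalized characters of $\mathbb F_2^{\log_2k}$, on a common support and with equal strengths. The signal is proportional to the indicator of $a+b+c=0$. The maximizer is the coordinate vector $e_0$, and the contraction is a multiple of $e_0$.

We use limited brute force to test a proposed fit of the whole tensor, and extract the spikes from that fit.

\subsection{Spikes of equal strength}
Let $p=3$, and let the signal $T$ consist of orthonormal spikes of strength $\lambda$. Then $T$ lies in the convex set $\{Q:\|Q\|_\flat\le\lambda\}$, for every $r$. Suppose that some $Q$ in this set has $Q(x_q,x_q,x_q)\approx\lambda$ for all $q$. The Gaussian rounding of Ma, Shi and Steurer \cite{MSS16} and Schramm and Steurer \cite{SS17} then extracts every $x_q$ from $Q$. It does not matter whether $Q$ is close to $T$ in other directions.

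To find $Q$, we look for a test tensor that correlates with $\pmb Y-Q$ more than the noise could. Such a test gives a direction in which $Q$ can be moved closer to $T$. If the search finds none, then $\pmb Y-Q$ is small on all sparse vectors, and we stop.

\subsection{Finding a test}
The tests come from a statement about arbitrary matrices. Let $m\approx k^2/t$. If a matrix is large on some pair of $k$-sparse vectors, then in time $n^{\cO(t)}$ we find a matrix $X$ on which it is comparably large, of one of two kinds. Either $X$ is a product of two $m$-sparse unit vectors, or $\|X\|_*\le1$ and $\|X\|_1\le\sqrt m$. Both classes have Gaussian width $\cO(\sqrt{m\ln(en/m)})$, which explains the logarithm in $\Lambda_t$.

The proof uses Maurey's sampling argument \cite{Pis81}. The use of a few guessed coordinates to shrink the dimension comes from \cite{AKS98,Nov23}. The width of the second class is bounded by thresholding, as in \cite{DM16,dKNS20}.

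\subsection{Arbitrary strengths and higher orders}
We find the spikes in decreasing order of strength and subtract their estimates. Two difficulties arise when $r$ is large. First, the errors of many estimates may point in a common direction. We therefore adjust the estimates to be nearly orthogonal, moving each by an amount inversely proportional to its strength. Second, the subtraction error may still have large flattening norm. Only its linear part can be large, and that part lies in a known convex set of tensors with small norm $\|\cdot\|$. We include it as an unknown in the convex fit.

Once arbitrary strengths are allowed, higher orders follow by contraction. Contracting $p-3$ modes with a $t$-sparse vector changes the strengths and leaves the spikes unchanged. Each spike remains above the order-three threshold for some such vector.

\section{Preliminaries}\label{sec:prelim}

We count arithmetic operations on real numbers and allow Gaussian sampling. As usual, singular value decompositions and semidefinite programs are treated as solvable in polynomial time.

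\subsection{Gaussian bounds}
Let $f(y)=y\ln(1+n/y)$. This function is increasing, and
\begin{equation}\label{eq:f}
f(ay)\le af(y)\ \ (a\ge1),\qquad y\ln(en/y)\le3f(y)\ \ (0<y\le n),\qquad \Lambda_t^2=(k/t)^{p-2}f(k^2/t).
\end{equation}

\begin{fact}\label{fact:gauss}
\begin{enumerate}
\item[(a)] If $\phi$ is $1$-Lipschitz and $\pmb g$ is a standard Gaussian vector, then $\bbP[\phi(\pmb g)>\E\phi(\pmb g)+u]\le e^{-u^2/2}$ for $u\ge0$.
\item[(b)] A standard Gaussian tensor $\pmb G$ of order two or three over $\R^n$ satisfies $\E\|\pmb G\|_{[k]}\lesssim\sqrt{k\ln(en/k)}$.
\item[(c)] \cite{Seg00} For a square matrix with i.i.d.\ centered entries, the expected operator norm is at most an absolute constant times the expected largest Euclidean norm of a row or column.
\item[(d)] \cite{Tro12} Let $Q_i\in\R^{n\times n}$ satisfy $\|\sum_iQ_iQ_i^\top\|\le1$ and $\|\sum_iQ_i^\top Q_i\|\le1$. For independent standard Gaussians $\pmb g_i$ and $u\ge0$, we have $\bbP[\|\sum_i\pmb g_iQ_i\|\ge u]\le2ne^{-u^2/2}$.
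\end{enumerate}
\end{fact}

Part (a) is Gaussian concentration. Part (b) follows by taking a $1/6$-net on each possible support.

\subsection{Linear algebra}
For a finite family of vectors $a=(a_j)$, let $\op(a)=\|\sum_ja_ja_j^\top\|^{1/2}$. This is the operator norm of the matrix with rows $a_j$. If $r$ unit vectors $x_q\in\R^n$ satisfy $\op(x)^2\le1+\mu\le2$, then for $i\ne q$ and every unit vector $w$,
\begin{equation}\label{eq:bessel}
r\le2n,\qquad|\ip{x_i,x_q}|\le\mu,\qquad\sum_{j\ne q}\ip{x_j,w}^2\le1+\mu-\ip{x_q,w}^2 .
\end{equation}
The first bound follows by taking the trace, and the second from a $2\times2$ submatrix of the Gram matrix.

\begin{lemma}\label{lem:flat}
The flattening of $\sum_ja_j\otimes b_j\otimes c_j$ that separates the third mode from the first two has operator norm at most $\max_j\|a_j\|\cdot\op(b)\op(c)$.
\end{lemma}
\begin{proof}
For a unit vector $w$,
$\|\sum_j\ip{c_j,w}a_jb_j^\top\|_F\le\op(b)\big(\sum_j\ip{c_j,w}^2\|a_j\|^2\big)^{1/2}$.
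\end{proof}

\begin{lemma}\label{lem:top}
If $v$ is $k$-sparse, then $\|\Top_k(g)-v\|\le2\|g-v\|_{[2k]}$ for every vector $g$.
\end{lemma}
\begin{proof}
Let $I$ be the union of the supports of $\Top_k(g)$ and $v$. The vector $\Top_k(g)$ is a best $k$-sparse approximation of $g_I$. Hence both it and $v$ are within $\|(g-v)_I\|$ of $g_I$.
\end{proof}

\begin{lemma}\label{lem:svd}
Let $x,y$ be unit vectors and $M=xy^\top+M_0+M_1$, where $x^\top M_0=0$, $M_0y=0$, $\|M_0\|\le1/2$ and $\|M_1\|\le\nu\le1/4$. Then every top left singular vector $a$ of $M$ satisfies $\dist(a,x)\le6\nu$.
\end{lemma}
\begin{proof}
Let $b$ be the matching right singular vector. Let $a'$ and $b'$ be the components of $a$ and $b$ orthogonal to $x$ and $y$. Since $\|M\|\ge3/4$, the singular vector equations give $\frac34\|a'\|\le\frac12\|b'\|+\nu$ and $\frac34\|b'\|\le\frac12\|a'\|+\nu$. So $\|a'\|\le4\nu$, and $\dist(a,x)\le\sqrt2\|a'\|\le6\nu$.
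\end{proof}

\section{The Recovery Algorithm}\label{sec:main}

We now state our result in its general form. The choice $h=1$ allows every $t\le k$ and gives Theorems~\ref{thm:one} and~\ref{thm:many}. For general $h$, the condition on $t$ holds whenever $t\le k^{2/3}$. Theorem~\ref{thm:over} then follows from Gershgorin's bound for the Gram matrix of the vectors $x_q^{\otimes h}$.

\begin{theorem}[Multi-spike recovery]\label{thm:main}
There are absolute constants $C,\mu_0>0$ with the following property. Consider \eqref{eq:model} with integers $3\le p\le n$, $1\le h\le p/3$ and $1\le t\le k\le n$. Suppose that, for some $0\le\mu\le\mu_0$,
\[
(k/t)^{3h-2}\ge k^{h-1}\qquad\text{and}\qquad\Big\|\sum_q(x_qx_q^\top)^{\otimes h}\Big\|\le1+\mu .
\]
Put $\Lambda=C(6hp)^{3h/2}\Lambda_t$ and $\eta=\sqrt{hk^h\ln(en/k)}$. With probability at least $1-n^{-5}$, Algorithm~\ref{alg:main} stops in time $n^{p+t+\cO(h)}\ln(2+\max_q|\lambda_q|)$ and returns pairs $(\hat x_q,\hat\ell_q)_{q\in F}$ in some order. The set $F\subseteq[r]$ contains every $q$ with $|\lambda_q|\ge\Lambda$, and every $q\in F$ satisfies
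\[
\dist(\hat x_q,x_q)\le\min\Big\{\frac1{30\sqrt p},\ \frac{C(\eta+\mu\Lambda)}{|\lambda_q|}\Big\},\qquad\frac{|\lambda_q|}2\le\hat\ell_q\le|\lambda_q| .
\]
\end{theorem}

\subsection{Tests}
Fix an integer $1\le s\le k$ and put $m=\min\{n,\lceil k^2/s\rceil\}$, so that $m\ge k$. Define
\begin{align*}
V_s&=\Big\{\tfrac{\sqrt k}s(\xi_1+\dots+\xi_s):\ \xi_i\in\{0,\pm e_1,\dots,\pm e_n\}\Big\},\\
\cX&=\{ab^\top:a,b\in\cS_m\}\ \cup\ \{X\in\R^{n\times n}:\|X\|_*\le1,\ \|X\|_1\le\sqrt m\}.
\end{align*}
We have $|V_s|\le\binom{2n+s}s\le(9n/s)^s\le28n^s$. For $d\ge2$, let $\cH_{d,s}$ consist of the tensors $u_1\otimes\dots\otimes u_{d-2}\otimes X$, where $X\in\cX$ and each $u_i$ is a non-zero element of $V_s$ scaled to unit length. All these tensors have Frobenius norm at most $1$.

\begin{lemma}[Finding a test]\label{lem:search}
Given any $R\in\otimes^d\R^n$, one can compute in time $n^{ds+\cO(d)}$ a tensor $H\in\cH_{d,s}$ such that
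\[
\|R\|_{[k]}\le15\,(2k/s)^{(d-2)/2}\,\ip{R,H}.
\]
\end{lemma}

\begin{lemma}[Noise on tests]\label{lem:noise}
Let $\pmb G\in\otimes^d\R^n$ be standard Gaussian and $0<\delta<1$. With probability at least $1-\delta$,
\[
\max_{H\in\cH_{d,s}}\ip{\pmb G,H}\lesssim\sqrt{f(k^2/s)+d\,f(s)+\ln(1/\delta)} .
\]
\end{lemma}

The next definition records what we need from these lemmas.

\begin{definition}
Consider an instance $Y=E+\sum_q\lambda_qx_q^{\otimes d}$, and let $\kappa\ge1$ and $\beta>0$. A \emph{$(\kappa,\beta)$-tester} is a procedure that maps every tensor $R$ of order $d$ to a tensor $H$ with
\[
\|H\|_F\le1,\qquad\ip{E,H}\le\beta,\qquad\max_q|\ip{R,x_q^{\otimes d}}|\le\kappa\ip{R,H}.
\]
\end{definition}

A tester is enough to decompose a tensor of order three. No randomness of the noise is used.

\begin{theorem}[Decomposition from a tester]\label{thm:core}
There are absolute constants $C_0\ge1$ and $0<\mu_0\le10^{-5}$ with the following property. Let $n\ge2$ and $Y=E+\sum_q\lambda_qx_q^{\otimes3}\in\otimes^3\R^n$, where $\lambda_q\ge0$, $x_q\in\cS_k$, and $\op(x)^2\le1+\mu$ with $0\le\mu\le\mu_0$. Suppose that a $(\kappa,\beta)$-tester is available and that $\|E\|_{[k]}\le\kappa\beta$. Put $\Gamma_0=C_0\kappa\beta$.

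With probability at least $1-\delta$, Algorithm~\ref{alg:core} returns vectors $(v_j)_{j\in F}$, where $F$ contains every $q$ with $\lambda_q>\Gamma_0$, and every $j\in F$ satisfies
\[
\lambda_j\ge\frac{\Gamma_0}2,\qquad\|v_j-\lambda_jx_j\|\le\min\Big\{\frac{\Gamma_0}{100},\ 6\|E\|_{[k]}+(6\mu+2^{-n})\Gamma_0\Big\}.
\]
On this event it uses $(n\kappa)^{\cO(1)}\ln(2/\delta)\ln(2+\|Y\|_F/\Gamma_0)$ operations and calls to the tester.
\end{theorem}

\subsection{From order three to general order}
Put $d=3h$, $s=\lceil t/(dp)\rceil$ and $t_1=\lceil(1-1/p)t\rceil$. For each $I\subseteq[n]$ of size $t_1$, take the non-zero points of $(pt_1)^{-1/2}\mathbb Z^I$ of norm at most $2$, and normalize them. By coordinatewise rounding, they form a $p^{-1/2}$-net of the unit sphere of $\R^I$. Let $\cN$ be the union of these nets. A volume bound gives
\[
|\cN|\le(C_1n\sqrt p/t_1)^{t_1}
\]
for an absolute constant $C_1$. With a large absolute constant $C_2$, set
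\[
\kappa=15(2k/s)^{(d-2)/2},\qquad\beta=C_2\sqrt{dp\,f(k^2/t)},\qquad\Gamma_0=C_0\kappa\beta,\qquad\delta=\frac{n^{-7}}{|\cN|+2n^h}.
\]
For a tensor $Y$ of order $p$ and a unit vector $u$, contract the first $p-d$ modes of $Y$ with $u$, and view the result as a tensor $Y_u$ of order three over $\R^{n^h}$. To \emph{decompose} $Y_u$ is to run Algorithm~\ref{alg:core} on it with sparsity $k^h$, the parameters above, and Lemma~\ref{lem:search} as the tester. For $v\in\R^{n^h}$, let $\dir(v)$ be a top left singular vector of $v$ viewed as an $n\times n^{h-1}$ matrix.

\begin{algorithm}[H]
\caption{Recovery of overlapping spikes}\label{alg:main}
\textbf{Input:} $\pmb Y,k,t,h$.
\begin{enumerate}
\item Draw a standard Gaussian tensor $\pmb Z$. Put $\pmb Y^{(1)}=(\pmb Y+\pmb Z)/\sqrt2$ and $\pmb Y^{(2)}=(\pmb Y-\pmb Z)/\sqrt2$.
\item For each $u\in\cN$, decompose $\pmb Y^{(1)}_u$. List $\dir(v)$ for every output $v$ with $\|v\|\ge4\sqrt p\,\Gamma_0$.
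\item Greedily select a maximal sublist in which all pairs satisfy $|\ip{a,a'}|^h\le1/2$.
\item For each selected $a$, decompose $\pmb Y^{(2)}_a$. Take the output $v$ with $|\ip{v,a^{\otimes h}}|>\|v\|/2$, and \textbf{return} $(\dir(v),\|v\|)$.
\end{enumerate}
\end{algorithm}

Step 1 is the splitting used in \cite{DKWB19,CO21}. It gives two independent instances with strengths $\lambda_q/\sqrt2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a fixed unit vector $u$,
\[
\pmb Y^{(i)}_u=\pmb G+\sum_q\lambda_q(u)\,(x_q^{\otimes h})^{\otimes3},\qquad\lambda_q(u)=\lambda_q\ip{x_q,u}^{p-d}/\sqrt2,
\]
where $\pmb G$ is standard Gaussian. Moving the sign of $\lambda_q(u)$ into the spike gives an instance of the form in Theorem~\ref{thm:core}. Its outputs estimate the vectors $\lambda_q(u)x_q^{\otimes h}$. By \eqref{eq:bessel}, $r\le2n^h$ and $|\ip{x_i,x_q}|^h\le\mu_0$ for $i\ne q$.

\emph{The noise.} Since $t/(dp)\le s\le t\le k^2/t$, \eqref{eq:f} gives
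\[
f(k^2/s)\le dp\,f(k^2/t),\qquad f(s)\le f(k^2/t),\qquad\ln(1/\delta)\lesssim t\ln(en/t)+t\ln p+h\ln n\lesssim p\,f(k^2/t).
\]
By Lemmas~\ref{lem:search} and~\ref{lem:noise}, we therefore have a $(\kappa,\beta)$-tester with probability $1-\delta$.

View $\pmb G$ as a tensor of order three. By Fact~\ref{fact:gauss}(a,b), $\|\pmb G\|_{[k^h]}\lesssim\eta+\sqrt{\ln(1/\delta)}$ with probability $1-\delta$. The assumption on $t$ gives
\[
\eta^2\le3hk^{h-1}f(k)\le3h(k/t)^{d-2}f(k^2/t)\le3h\kappa^2f(k^2/t).
\]
Hence $\|\pmb G\|_{[k^h]}\le\kappa\beta$ when $C_2$ is large.

We will see that Step 4 makes at most $r$ runs if Step 2 succeeds. Its contraction vectors are independent of $\pmb Y^{(2)}$, so the same bounds apply. For these runs we also have $\|\pmb G\|_{[k^h]}\lesssim\eta+\sqrt{h\ln n}\lesssim\eta$, except with total probability $n^{-7}$. A union bound shows that all these events hold, and all runs succeed, with probability at least $1-4n^{-7}\ge1-n^{-5}$. Assume this from now on.

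\emph{Steps 2 and 3.} An output used in Step 2 belongs to some $q$ with $|\lambda_q(u)|\ge3\sqrt p\,\Gamma_0$. Lemma~\ref{lem:svd}, with $M_0=0$, shows that the listed vector $a$ satisfies
\begin{equation}\label{eq:coarse}
\dist(a,x_q)\le\frac1{50\sqrt p},\qquad\text{and hence}\qquad\dist(a^{\otimes h},x_q^{\otimes h})\le\sqrt h\,\dist(a,x_q)\le\frac1{50}.
\end{equation}
Thus $|\ip{a,a'}|^h>1/2$ exactly when $a$ and $a'$ belong to the same spike. Step 3 keeps one vector for each listed spike. Let $F$ be the set of these spikes.

Now let $|\lambda_q|\ge\Lambda$. The $t_1$ largest entries of $x_q$ have squared norm at least $t_1/k$. So some $u\in\cN$ satisfies
\[
\ip{u,x_q}\ge\Big(1-\frac1{2p}\Big)\sqrt{t_1/k}\ge\Big(1-\frac1p\Big)\sqrt{t/k},
\]
and therefore $|\lambda_q(u)|\ge\frac14|\lambda_q|(t/k)^{(p-d)/2}$. On the other hand,
\[
\sqrt p\,\Gamma_0\lesssim(2dp)^{d/2}(k/t)^{(d-2)/2}\sqrt{f(k^2/t)}=(6hp)^{3h/2}(t/k)^{(p-d)/2}\Lambda_t .
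\]
For large $C$ we obtain $\Gamma_0\le\Lambda$ and $|\lambda_q(u)|\ge5\sqrt p\,\Gamma_0$. Hence $q\in F$.

\emph{Step 4.} Let $a$ be the vector selected for $q\in F$. By \eqref{eq:coarse}, $|\ip{a,x_q}|^{p-d}\ge0.999$. So $|\lambda_q(a)|\ge0.7|\lambda_q|\ge2\sqrt p\,\Gamma_0$, and the decomposition has an output $v_q$. Every output $v_j$ satisfies $\dist(v_j/\|v_j\|,x_j^{\otimes h})\le1/25$. Together with \eqref{eq:coarse}, this shows that Step 4 takes $v_q$ and no other output.

Since $\Gamma_0\le n^{\cO(h)}$, we have $2^{-n^h}\Gamma_0\lesssim1\le\eta$. Thus
\[
\|v_q-\lambda_q(a)x_q^{\otimes h}\|\le\min\{\Gamma_0/100,\ \cO(\eta+\mu\Gamma_0)\}.
\]
This gives the bounds on $\hat\ell_q=\|v_q\|$, and Lemma~\ref{lem:svd} gives the bound on $\hat x_q=\dir(v_q)$.

\emph{Running time.} Every decomposed tensor has Frobenius norm at most $n^{\cO(h)}(\Gamma_0+\max_q|\lambda_q|)$, and $\Gamma_0\ge1$. So one decomposition costs $n^{ds+\cO(h)}\ln(2+\max_q|\lambda_q|)$. One contraction in Step 2 costs $t_1^pn^{\cO(h)}$.

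We claim that $(C_1\sqrt p/t_1)^{t_1}t_1^p\lesssim n^p$. This is immediate if $t_1\ge C_1\sqrt p$. Otherwise the left side is at most $(\cO(\sqrt p))^p\lesssim p^p\le n^p$. Since $t_1+ds\le t+d+1$, Step 2 meets the stated time bound. So do the other steps, which involve at most $2n^h$ selected vectors.
\end{proof}

\subsection{Exact support recovery}
If $x_q$ is $(k,A)$-sparse and $\dist(\hat x_q,x_q)<1/(2A\sqrt k)$, then the $k$ largest entries of $\hat x_q$ give its support. When the supports are disjoint, one more step gives exact recovery for every $t$. It is the last step of the algorithm of \cite{CO21}, applied in decreasing order of strength.

\begin{corollary}\label{cor:support}
Suppose that the spikes are $(k,A)$-sparse with disjoint supports, and that
\[
\min_q|\lambda_q|\gtrsim p^{3/2}\Lambda_t+A\sqrt{k\ln n}.
\]
Then all supports can be recovered exactly in time $n^{p+t+\cO(1)}\ln(2+\max_q|\lambda_q|)$, with probability $0.99$.
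\end{corollary}

Up to an absolute constant, this hypothesis follows from the first inequality of \eqref{eq:old}.

\begin{proof}
Split $\pmb Y$ as in Step 1, and write $\lambda_q$ for the strengths in each half. Apply Theorem~\ref{thm:main} to $\pmb Y^{(1)}$ with $h=1$ and $\mu=0$. It returns all spikes, with $\dist(\hat x_q,x_q)\le\min\{1/(30\sqrt p),1/(10A)\}$. Process them in decreasing order of $\hat\ell_q$. Obtain $w_q$ from $\hat x_q$ by zeroing the supports already output. Then output the positions of the $k$ entries of $\pmb Y^{(2)}(w_q,\dots,w_q,\cdot)$ of largest magnitude.

By induction, it suffices to analyze the vectors $w_q$ defined with the true supports of the earlier spikes. They are independent of $\pmb Y^{(2)}$ and have norm at most $1$. So all noise entries in these contractions are at most $4\sqrt{\ln n}$ in magnitude, with probability $1-2n^{-6}$.

On $\supp(x_q)$, the signal entries have magnitude at least $0.99|\lambda_q|/(A\sqrt k)$. A later spike $i$ has $|\lambda_i|\le2|\lambda_q|$ and $|\ip{x_i,w_q}|\le1/(10A)$. Since $p\ge3$, the signal on its support is at most $0.02|\lambda_q|/(A\sqrt k)$. Elsewhere the signal vanishes. The gap exceeds twice the noise bound.
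\end{proof}

\section{Decomposing Tensors of Order Three}\label{sec:core}

This section proves Theorem~\ref{thm:core}, and we work under its hypotheses. Let $\eps>0$ be a sufficiently small absolute constant. Set
\[
\mu_0=\eps/48,\qquad C_0=48/\eps,\qquad\sigma=\sqrt{1+\mu_0}.
\]
We use two standard tools. The first is the relaxation method for linear inequalities \cite{MS54}, and holds for tensors of any order. The second is a form of the rounding in \cite{MSS16,SS17}.

\begin{lemma}[Fitting]\label{lem:fit}
Let $\cC$ be a compact convex set of tensors of order $d$ that contains $0$. Let $R=S^*+E$ with $S^*\in\cC$, and let $\gamma\ge\beta$. With at most $1+\|S^*\|_F^2/\gamma^2$ calls to a $(\kappa,\beta)$-tester and as many Euclidean projections onto $\cC$, one can find $S\in\cC$ such that $\max_q|\ip{R-S,x_q^{\otimes d}}|\le2\kappa\gamma$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
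Let $\|Q\|_\flat\le1$. Let $x$ be a unit vector with $Q(x,x,x)\ge1-\alpha^2/2$, where $0<\alpha\le1/8$. With probability $\Omega(n^{-5})$ over $\pmb g\sim N(0,I)$, every top left singular vector $a$ of $Q(\pmb g,\cdot,\cdot)$ satisfies $\dist(a,x)\le12\alpha$.
\end{lemma}

The algorithm lowers a level $\Gamma$ step by step and maintains the following invariant. The labels $j$ are used only in the analysis.

\begin{definition}
A family $(v_j)_{j\in F}$ of $k$-sparse vectors, with $F\subseteq[r]$, is \emph{$(\Gamma,\rho)$-accurate} if $\lambda_q\le\Gamma$ for all $q\notin F$, and
\[
\lambda_j\ge\Gamma/2,\qquad\|v_j-\lambda_jx_j\|\le\rho\Gamma\qquad\text{for all }j\in F.
\]
\end{definition}

Given the current family, put $\ell_j=\|v_j\|$ and $w_j=v_j/\ell_j$. Let $(y_j)_{j\in F}$ solve the semidefinite program
\begin{equation}\label{eq:repair}
\text{minimize }\max_j\ell_j\|y_j-w_j\|\qquad\text{subject to }\op(y)\le\sigma .
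\end{equation}
For a family $b=(b_j)_{j\in F}$, define
\begin{align*}
\cL(b)&=\sum_{j\in F}\big(b_j\otimes y_j\otimes y_j+y_j\otimes b_j\otimes y_j+y_j\otimes y_j\otimes b_j\big),\\
\cC_\Gamma&=\big\{Q+\cL(b):\ \|Q\|_\flat\le(1+43\eps)\Gamma,\ \max_j\|b_j\|\le4\eps\Gamma\big\}.
\end{align*}
Projection onto $\cC_\Gamma$ is a semidefinite program in $(Q,b)$. These objects are recomputed at the start of each call to the two procedures below.

\begin{algorithm}[H]
\caption{Decomposition from a tester}\label{alg:core}
\textbf{Input:} $Y,k,\delta$ and a $(\kappa,\beta)$-tester.

Start with the empty family. Let $J\ge0$ be the least integer with $\Gamma_0(1-\eps)^{-J}\ge2\|Y\|_F+\Gamma_0$.

For $i=J,\dots,1$, run \textsc{Discover} with $\Gamma=\Gamma_0(1-\eps)^{-i}$, and then run \textsc{Refine} $\lceil\log_2(4/\eps)\rceil$ times.

Run \textsc{Refine} $n$ more times and \textbf{return} the family.

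\medskip
\textsc{Refine}: simultaneously for all $j$, replace $v_j$ by $\Top_k\big((Y-\sum_{i\ne j}\ell_iy_i^{\otimes3})(w_j,w_j,\cdot)\big)$.

\medskip
\textsc{Discover}:
\begin{enumerate}
\item Apply Lemma~\ref{lem:fit} to $R=Y-\sum_j\ell_jy_j^{\otimes3}$, the set $\cC_\Gamma$ and $\gamma=\eps\Gamma/\kappa$. Let $Q+\cL(b)$ be the result.
\item Repeat $\cO(n^5\ln(2n/\delta))$ times. Draw $\pmb g\sim N(0,I)$ and compute a top left singular vector $a$ of $Q(\pmb g,\cdot,\cdot)$. Accept each of $w=\pm\Top_k(a)/\|\Top_k(a)\|$ for which $R(w,w,w)\ge(1-\sqrt\eps)\Gamma$.
\item Choose a maximal set of accepted vectors with pairwise inner products at most $1/2$. Add $\Gamma w$ to the family for each chosen $w$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Refinement]\label{lem:refine}
If the family is $(\Gamma,\rho)$-accurate with $\rho\le10^{-5}$, then after \textsc{Refine} it is $(\Gamma,\rho')$-accurate, where
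\[
\rho'=\rho/2+3\big(\mu+\|E\|_{[k]}/\Gamma\big).
\]
\end{lemma}

\begin{lemma}[Discovery]\label{lem:discover}
Suppose that $\Gamma\ge\Gamma_0$ and the family is $(\Gamma,\eps)$-accurate. Then \textsc{Discover} makes $\cO(n^3\kappa^2)$ calls to the tester and produces a $(\Gamma,10^{-5})$-accurate family. Each $q\notin F$ with $\lambda_q>(1-\eps)\Gamma$ is added to $F$ with probability at least $1-\delta/(2n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
If $q$ is a strongest spike, then \eqref{eq:bessel} gives $(1-\mu)\lambda_q\le(Y-E)(x_q,x_q,x_q)\le\|Y\|_F+\kappa\beta$. So the empty family is $(\Gamma,\eps)$-accurate at the initial level.

Suppose that a round starts with a $(\Gamma,\eps)$-accurate family, and that \textsc{Discover} adds every missing spike of strength above $(1-\eps)\Gamma$. Our constants give $3(\mu+\|E\|_{[k]}/\Gamma)\le\eps/8$. By Lemmas~\ref{lem:discover} and~\ref{lem:refine}, the round ends with a $(\Gamma,\eps/2)$-accurate family. All missing spikes now have strength at most $(1-\eps)\Gamma$. Hence the family is $((1-\eps)\Gamma,\eps)$-accurate, as the next round requires.

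Each strength lies in $((1-\eps)\Gamma,\Gamma]$ for at most one round, and $r\le2n$. So with probability at least $1-\delta$ the loop ends with a $(\Gamma_0,\eps)$-accurate family. The last $n$ refinements keep $\rho\le\eps\le1/100$, and reduce $\rho$ to at most $2^{-n}+6(\mu+\|E\|_{[k]}/\Gamma_0)$. The time bound follows from $J\lesssim\ln(2+\|Y\|_F/\Gamma_0)$.
\end{proof}

\subsection{The matrix case}
For $p=2$ and equal strengths, the data depend only on the span of the spikes. Fitting alone gives a relaxed projection that captures every spike, again at a threshold independent of $r$.

\begin{proposition}\label{prop:matrix}
Let $\pmb Y=\pmb W+\lambda\sum_{q\le r}x_qx_q^\top$, where the $x_q\in\cS_k$ are orthonormal and $\lambda$ and $r$ are known. Let $1\le t\le k$ and $\lambda\gtrsim k\sqrt{\ln(1+nt/k^2)/t}$. In time $n^{t+\cO(1)}$ and with probability $0.99$, one can find $0\preceq P\preceq I$ of trace at most $r$ with $x_q^\top Px_q\ge0.99$ for every $q$.
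\end{proposition}
\begin{proof}
Take $d=2$, $s=\lceil t/2\rceil$ and $\gamma=\lambda/3100$. By Lemma~\ref{lem:noise}, $\ip{\pmb W,X}\le\gamma$ for all $X\in\cX$ with probability $0.99$. Lemma~\ref{lem:search} is then a $(15,\gamma)$-tester. Apply Lemma~\ref{lem:fit} to $\pmb Y$ and $\cC=\{\lambda P:0\preceq P\preceq I,\ \mathrm{tr}\,P\le r\}$, which takes $\cO(n)$ calls. Since $\pm x_qx_q^\top\in\cX$, we get $\lambda(1-x_q^\top Px_q)\le30\gamma+\gamma=\lambda/100$.
\end{proof}

\appendix
\section{Deferred proofs}\label{sec:deferred}

\subsection{Proofs for tests}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
\emph{Sampling.} Let $x$ be $k$-sparse with $\|x\|\le1$, so that $\|x\|_1\le\sqrt k$. Draw $\pmb\xi_1,\dots,\pmb\xi_s$ independently. Each equals $\mathrm{sign}(x_j)e_j$ with probability $|x_j|/\sqrt k$, and equals $0$ with the remaining probability. Then $\pmb z=\frac{\sqrt k}s\sum_i\pmb\xi_i$ lies in $V_s$, and for every vector $a$,
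\begin{equation}\label{eq:maurey}
\E\pmb z=x,\qquad\E\|\pmb z\|^2\le1+\frac ks\le\frac{2k}s,\qquad\E\ip{a,\pmb z-x}^2\le\frac ks\|a\|_\infty^2 .
\end{equation}

\emph{The algorithm for $d=2$.} If $m=n$, return $ab^\top$ for a top singular pair of $R$. Assume now that $m<n$, so that $m\ge k^2/s$. The support function of an intersection of two norm balls is the infimal convolution of the dual norms. Therefore
\[
\theta:=\max\{\ip{R,X}:\|X\|_*\le1,\ \|X\|_1\le\sqrt m\}=\min_M\big(\|R-M\|+\sqrt m\,\|M\|_\infty\big).
\]
Compute a maximizer $X_0$ and a minimizer $M$ by semidefinite programming.

For $z\in V_s$, let $I(z)$ and $J(z)$ be the positions of the $m$ entries of largest magnitude in $Mz$ and in $M^\top z$. Let $\psi$ be the largest of the numbers
\[
\frac{\|Mz\|_{[m]}}{\|z\|},\quad\frac{\|M^\top z\|_{[m]}}{\|z\|}\quad(0\ne z\in V_s),\qquad\|M_{I(z)\times J(z')}\|\quad(z,z'\in V_s).
\]
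Each has the form $a^\top Mb$ with $a,b\in\cS_m$. So in time $|V_s|^2n^{\cO(1)}$ we find $X_1=ab^\top\in\cX$ with $\ip{M,X_1}=\psi$. Return the matrix $H\in\{X_0,X_1\}$ with the larger value of $\ip{R,H}$. Since $\ip{R,X_1}\ge\psi-\theta$,
\begin{equation}\label{eq:thetapsi}
\theta\le\ip{R,H},\qquad\psi\le2\ip{R,H}.
\end{equation}

\emph{Analysis for $d=2$.} Let $x$ and $y$ be $k$-sparse with norm at most $1$, and sample $\pmb z$ from $x$. By \eqref{eq:maurey},
\[
\E\|(M(\pmb z-x))_{\supp(y)}\|^2\le\frac{k^2}s\|M\|_\infty^2\le\theta^2 .
\]
By Markov's inequality, the norm inside this expectation exceeds $2\theta$ with probability at most $1/4$. Likewise, $\|\pmb z\|>2\sqrt{k/s}$ with probability at most $1/2$. Fix an outcome $z$ for which neither happens, and put $I=I(z)$. Outside $I$, every entry of $Mz$ has magnitude at most $\psi\|z\|/\sqrt m$. Hence
\[
|y_{I^c}^\top Mx|\le|y_{I^c}^\top Mz|+2\theta\le\sqrt k\cdot\frac{2\psi\sqrt{k/s}}{\sqrt m}+2\theta\le2\psi+2\theta .
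\]
Apply the same argument to $M^\top$, now sampling from $y_I$. It gives $z'\in V_s$ such that $J=J(z')$ satisfies $|y_I^\top Mx_{J^c}|\le2\psi+2\theta$. Finally, $|y_I^\top Mx_J|\le\psi$ and $\|R-M\|\le\theta$. Adding these four bounds and using \eqref{eq:thetapsi} gives
\[
|y^\top Rx|\le5\psi+5\theta\le15\ip{R,H}.
\]

\emph{General $d$.} Run the matrix algorithm on $R(u_1,\dots,u_{d-2},\cdot,\cdot)$ for all normalized non-zero $u_i$ from $V_s$. Return the resulting tensor $H\in\cH_{d,s}$ with the largest value of $\ip{R,H}$. This takes time $|V_s|^dn^{\cO(d)}\le n^{ds+\cO(d)}$. Given $a_1,\dots,a_d\in\cS_k$, sample $\pmb z_i$ from $a_i$ independently for $i\le d-2$. By multilinearity, the matrix case and \eqref{eq:maurey},
\[
|R(a_1,\dots,a_d)|=|\E R(\pmb z_1,\dots,\pmb z_{d-2},a_{d-1},a_d)|\le15\ip{R,H}\prod_i\E\|\pmb z_i\|\le15(2k/s)^{(d-2)/2}\ip{R,H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
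First let $d=2$. By Fact~\ref{fact:gauss}(b), the maximum over the first part of $\cX$ has mean $\cO(\sqrt{f(m)})$.

For the second part, put $\tau=\sqrt{2\ln(n/m)}$ and $\pmb B_{ij}=\mathrm{sign}(\pmb G_{ij})(|\pmb G_{ij}|-\tau)_+$. Every $X$ in this part satisfies $\ip{\pmb G,X}\le\|\pmb B\|+\tau\sqrt m$. With $\varphi$ the standard normal density,
\[
\E\pmb B_{ij}^2=2\int_0^\infty y^2\varphi(y+\tau)\,dy\le e^{-\tau^2/2}=m/n .
\]
So the norm of each row or column of $\pmb B$ has mean at most $\sqrt m$, and it is a $1$-Lipschitz function of $\pmb G$. Fact~\ref{fact:gauss}(a,c) gives $\E\|\pmb B\|\lesssim\sqrt m+\sqrt{\ln n}$. Altogether,
\[
\E\max_{X\in\cX}\ip{\pmb G,X}\lesssim\sqrt{f(m)}\lesssim\sqrt{f(k^2/s)} .
\]

For general $d$ and fixed unit vectors $u_i$, the matrix $\pmb G(u_1,\dots,u_{d-2},\cdot,\cdot)$ is standard Gaussian. The maximum over $\cX$ is a $1$-Lipschitz function of this matrix. Apply Fact~\ref{fact:gauss}(a) and a union bound over at most $|V_s|^{d-2}\le e^{\cO(df(s))}$ choices of the $u_i$.
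\end{proof}

\subsection{Proofs for fitting and rounding}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Start with $S=0$, and let $H$ be the tester's answer on $R-S$. If $\ip{R-S,H}\le2\gamma$, stop; the conclusion follows from the definition of a tester. Otherwise $\ip{S^*-S,H}>2\gamma-\beta\ge\gamma$, and therefore
\[
\|S^*-S-\gamma H\|_F^2\le\|S^*-S\|_F^2-\gamma^2 .
\]
Replace $S$ by the projection of $S+\gamma H$ onto $\cC$, and repeat. The projection does not increase the distance to $S^*$, so there are at most $\|S^*\|_F^2/\gamma^2$ replacements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Each of the matrices $Q(x,\cdot,\cdot)$, $Q(\cdot,x,\cdot)$ and $Q(\cdot,\cdot,x)$ has Frobenius norm at most $1$, and inner product at least $1-\alpha^2/2$ with $xx^\top$. So each is within $\alpha$ of $xx^\top$ in Frobenius norm.

Write $\pmb g=\pmb\xi x+\pmb g'$ with $\pmb g'\perp x$. Put $\pmb G=Q(\pmb g',\cdot,\cdot)$ and $u=\sqrt{2\ln(8n)}$. Expand $\pmb g'$ in an orthonormal basis of $x^\perp$. Since $\|Q\|_\flat\le1$, Fact~\ref{fact:gauss}(d) applies and gives $\bbP[\|\pmb G\|\ge u]\le1/4$. Moreover,
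\[
\pmb Gx=\big(Q(\cdot,\cdot,x)-xx^\top\big)^\top\pmb g',
\]
so $\E\|\pmb Gx\|^2\le\alpha^2$. The same bound holds for $\pmb G^\top x$. Thus, with probability at least $3/4-2/u^2\ge1/3$,
\[
\|\pmb G\|\le u,\qquad\|\pmb Gx\|\le\alpha u,\qquad\|\pmb G^\top x\|\le\alpha u .
\]
Independently, $\pmb\xi\ge2u$ with probability $\Omega(e^{-2u^2}/u)=\Omega(n^{-5})$. When both events occur, with $\Pi=I-xx^\top$,
\[
Q(\pmb g,\cdot,\cdot)/\pmb\xi=xx^\top+\Pi\pmb G\Pi/\pmb\xi+M_1,\qquad\|\Pi\pmb G\Pi/\pmb\xi\|\le1/2,\qquad\|M_1\|\le2\alpha .
\]
Lemma~\ref{lem:svd} completes the proof.
\end{proof}

\subsection{Proofs for refinement and discovery}

Both proofs start from a $(\Gamma,\rho)$-accurate family with $\rho\le10^{-5}$. Put $U=[r]\setminus F$ and $T_U=\sum_{q\in U}\lambda_qx_q^{\otimes3}$. For $j\in F$, the triangle inequality gives
\[
|\ell_j-\lambda_j|\le\rho\Gamma,\qquad\ell_j\ge\Gamma/4,\qquad\ell_j\|x_j-w_j\|\le2\rho\Gamma .
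\]
The true spikes are feasible in \eqref{eq:repair}, so $\ell_j\|y_j-w_j\|\le2\rho\Gamma$. With $\Delta_j=x_j-y_j$ and $b_j^*=\ell_j\Delta_j$, we obtain
\begin{equation}\label{eq:basic}
\|y_j-w_j\|\le8\rho,\qquad\|b_j^*\|\le4\rho\Gamma,\qquad\op(\Delta)\le2\sigma .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Fix $j\in F$, and put $w=w_j$ and $c=\ip{x_j,w}$. The distance from $\lambda_jx_j$ to the line through $w$ is at most $\rho\Gamma$. Since $\lambda_j\ge\Gamma/2$, this gives $1-c^2\le4\rho^2$ and $\lambda_j(1-c^2)\le2\rho^2\Gamma$. Let $\omega^2=\mu_0+16\rho$. By \eqref{eq:bessel} and \eqref{eq:basic},
\begin{equation}\label{eq:omega}
\sum_{i\ne j}\ip{x_i,w}^2\le\mu+4\rho^2\le\omega^2,\qquad\sum_{i\in F\setminus\{j\}}\ip{y_i,w}^2\le\sigma^2-(1-8\rho)^2\le\omega^2 .
\end{equation}
The vector $g$ that \textsc{Refine} truncates satisfies
\[
g-\lambda_jx_j=-\lambda_j(1-c^2)x_j+T_U(w,w,\cdot)+\sum_{i\in F\setminus\{j\}}(\lambda_ix_i^{\otimes3}-\ell_iy_i^{\otimes3})(w,w,\cdot)+E(w,w,\cdot).
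\]
The first term has norm at most $2\rho^2\Gamma$. By \eqref{eq:omega}, the second has norm at most $(\mu+4\rho^2)\Gamma$. For the third, use
\[
\lambda_ix_i^{\otimes3}-\ell_iy_i^{\otimes3}=(\lambda_i-\ell_i)x_i\otimes x_i\otimes x_i+b_i^*\otimes x_i\otimes x_i+y_i\otimes b_i^*\otimes x_i+y_i\otimes y_i\otimes b_i^* ,
\]
evaluate at $(w,w,z)$ for a unit vector $z$, and sum over $i$. In each of the four sums, bound the factor containing $(\lambda_i-\ell_i)x_i$ or $b_i^*$ by $\rho\Gamma$ or $4\rho\Gamma$. At least one of the two remaining factors is paired with $w$. By Cauchy--Schwarz and \eqref{eq:omega}, these two factors contribute at most $\omega\sigma$. So the third term has norm at most $13\rho\omega\sigma\Gamma$.

Finally, $w\in\cS_k$. Splitting a $2k$-sparse vector into two $k$-sparse parts gives $\|E(w,w,\cdot)\|_{[2k]}\le\sqrt2\|E\|_{[k]}$. Lemma~\ref{lem:top} now yields
\[
\|\Top_k(g)-\lambda_jx_j\|\le(12\rho+26\omega\sigma)\rho\Gamma+2\mu\Gamma+2\sqrt2\|E\|_{[k]} .
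\]
Since $\rho,\mu_0\le10^{-5}$, we have $12\rho+26\omega\sigma\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discover}]
Here $\rho=\eps$.

\emph{The residual signal lies in $\cC_\Gamma$.} Expanding $x_j=y_j+\Delta_j$ gives
\[
R=T_U+T'+\cL(b^*)+E .
\]
The tensor $T'$ consists of $\sum_j(\lambda_j-\ell_j)x_j^{\otimes3}$, the three mode permutations of $\sum_j\ell_j\Delta_j\otimes\Delta_j\otimes y_j$, and $\sum_j\ell_j\Delta_j^{\otimes3}$.

By Lemma~\ref{lem:flat}, the first sum has $\|\cdot\|_\flat\le\eps\sigma^2\Gamma$. In any flattening of one of the other four sums, at least one factor $\Delta_j$ lies on the side with two modes. Attach $\ell_j$ to that factor, and apply Lemma~\ref{lem:flat} with $a_j=b_j^*$. By \eqref{eq:basic},
\[
\|T'\|_\flat\le(1+3\cdot8+16)\,\eps\sigma^2\Gamma\le42\eps\Gamma .
\]
The same lemma gives $\|T_U\|_\flat\le(1+\mu)\Gamma$. Hence $S^*=T_U+T'+\cL(b^*)$ belongs to $\cC_\Gamma$.

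For each of the three sums in $\cL(b)$, apply Lemma~\ref{lem:flat} to a flattening that isolates a factor $y_j$. This shows that
\begin{equation}\label{eq:L}
\|\cL(b)\|\le12\eps\sigma^2\Gamma\le13\eps\Gamma\qquad\text{whenever }\max_j\|b_j\|\le4\eps\Gamma .
\end{equation}
Since $\|E\|_{[k]}\le\kappa\beta\le\eps\Gamma$, it follows that
\begin{equation}\label{eq:R}
\|R-T_U\|_{[k]}\le56\eps\Gamma .
\end{equation}
We also have $\gamma=\eps\Gamma/\kappa\ge\beta$ and $\|S^*\|_F\le n^{3/2}\|S^*\|\le2n^{3/2}\Gamma$. So Lemma~\ref{lem:fit} applies, and it makes $\cO(n^3\kappa^2)$ calls.

\emph{Every accepted vector is close to a missing spike.} Let $w$ be accepted. By \eqref{eq:R}, for small $\eps$,
\[
(1-2\sqrt\eps)\Gamma\le T_U(w,w,w)=\sum_{q\in U}\lambda_q\ip{x_q,w}\cdot\ip{x_q,w}^2 .
\]
The weights $\ip{x_q,w}^2$ sum to at most $1+\mu$. Hence some $q\in U$ has $\lambda_q\ip{x_q,w}\ge(1-3\sqrt\eps)\Gamma$. As $\lambda_q\le\Gamma$, this implies
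\[
\lambda_q\ge\Gamma/2,\qquad\ip{x_q,w}\ge1-3\sqrt\eps,\qquad\|\Gamma w-\lambda_qx_q\|^2\le6\sqrt\eps\,\Gamma^2 .
\]
By \eqref{eq:bessel}, two accepted vectors have inner product above $1/2$ exactly when they belong to the same spike. Step 3 therefore adds one vector for each spike that has an accepted vector. For small $\eps$, the enlarged family is $(\Gamma,10^{-5})$-accurate.

\emph{Every missing spike near the level is found.} Let $q\in U$ with $\lambda_q>(1-\eps)\Gamma$. For a unit vector $w$ with $c=\ip{x_q,w}$, \eqref{eq:bessel} gives
\begin{equation}\label{eq:lower}
T_U(w,w,w)\ge\lambda_qc^3-\Gamma(1+\mu-c^2).
\end{equation}
In particular, $T_U(x_q,x_q,x_q)\ge(1-2\eps)\Gamma$. Combining this with \eqref{eq:R}, Lemma~\ref{lem:fit} and \eqref{eq:L}, we get
\[
Q(x_q,x_q,x_q)\ge(1-2\eps-56\eps-2\eps-13\eps)\Gamma=(1-73\eps)\Gamma .
\]
Thus Lemma~\ref{lem:round} applies to $Q/((1+43\eps)\Gamma)$ with $\alpha=16\sqrt\eps$. Each repetition gives $\dist(a,x_q)\le192\sqrt\eps$ with probability $\Omega(n^{-5})$.

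When this happens, Lemma~\ref{lem:top} and normalization show that one of the two candidates satisfies $\|w-x_q\|\le768\sqrt\eps$. By \eqref{eq:lower} and \eqref{eq:R}, $R(w,w,w)\ge(1-C'\eps)\Gamma$, where $C'$ does not depend on $\eps$. For small $\eps$, this candidate is accepted. The number of repetitions makes the probability of missing $q$ at most $\delta/(2n)$.
\end{proof}

\end{document}
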